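# AN ASYMPTOTICALLY OPTIMAL BEST-RESPONSE ALGORITHM FOR STRONGLY CONVEX-CONCAVE MINIMAX PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider constrained minimax problems whose saddle function is strongly convex-concave with moduli $\lambda_U,\lambda_V$ and whose cross terms, possibly nonlinear, are bounded by $M$. Put $\sigma=M^2/(\lambda_U\lambda_V)$. Zhu's estimate for the primal-dual steepest descent algorithm requires of the order of $\sigma\ln(1/\varepsilon)$ exact best responses to reduce the duality gap by a factor $\varepsilon$. We give an algorithm that solves the same subproblems and needs at most $\frac12\sqrt{1+16\sigma}\,\ln(1/\varepsilon)+4$ of them, in arbitrary norms and without differentiability. An adaptive variant needs no problem constants. We also prove that the leading term $2\sqrt\sigma\ln(1/\varepsilon)$ is optimal, including the constant 2, as $\sigma\to\infty$ and $\varepsilon\to0$. The lower bound uses smooth Euclidean problems of large dimension. It covers methods that stay in the span of their responses, and deterministic methods that learn the problem, including its feasible sets, only from responses, function values and feasibility tests.

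**Keywords.** Minimax problem, saddle function, best response, linear convergence, oracle complexity.

## 1. Introduction.

Let $L(u,v)$ be a continuous function on a product $U\times V$ of nonempty closed convex sets in finite-dimensional spaces, strongly convex in $u$ and strongly concave in $v$. We seek its saddle point $(\bar u,\bar v)$. The corresponding primal and dual problems are

$(\mathcal P)$ minimize $f(u):=\max_{v\in V}L(u,v)$ over $U$,

$(\mathcal Q)$ maximize $g(v):=\min_{u\in U}L(u,v)$ over $V$.

Evaluating these objectives produces the *best responses*

$$F(u)=\operatorname*{argmax}_{v\in V}L(u,v),\qquad G(v)=\operatorname*{argmin}_{u\in U}L(u,v).$$

In many large problems the two subproblems decompose, although the minimax problem does not. It is then natural to measure work by the number of responses, and progress by the duality gap $\Delta(u,v)=f(u)-g(v)$.

**Theorem 1.1** [3, Sections 36 and 37] (duality and existence). *The saddle point exists and is unique. The gap $\Delta$ is nonnegative and vanishes only there.*

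The primal-dual steepest descent algorithm (PDSD) of Zhu and Rockafellar [2] is built from $F$ and $G$. Zhu extended it from linear-quadratic to general saddle functions, with the following result for its best variants.

**Theorem 1.2** [1, Theorem 3.3(b)] (convergence of PDSD). *Let $L$ be $C^2$ on an open set containing $U\times V$. Suppose that on $U\times V$, in Euclidean norms,*

$$\nabla^2_{uu}L\succeq\lambda_UI,\qquad-\nabla^2_{vv}L\succeq\lambda_VI,\qquad\|\nabla^2_{uv}L\|\le M,\tag{1.1}$$

*with $\lambda_U,\lambda_V>0$, and put $\sigma=M^2/(\lambda_U\lambda_V)$. With backward feedback and either exact line search or the prescribed fixed step, each iteration of PDSD multiplies the gap by at most $\sigma/(2-\sigma)$ if $\sigma<\frac12$, and by at most $1-1/(2\sigma+\frac12)$ if $\sigma\ge\frac12$.*

Notably, no upper bound on $\nabla^2_{uu}L$ or $-\nabla^2_{vv}L$ is assumed. Other results on best responses with general cross terms include those of Wang and Li [4], for $\sigma\le\frac14$, and of Akimoto [5]. The latter analyzes damped responses, and its rate has the same linear dependence on $\sigma$. In continuous time, Hofbauer and Sorin [6] proved that the gap decays exponentially along the best response dynamics.

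A dependence on $\sqrt\sigma$ is known when the cross terms are bilinear. It follows from primal-dual methods with Bregman distances [7, 8], and is closely related to accelerated averaging and conditional gradient methods [9, 10, 11]. These arguments use the bilinear structure. For nonlinear cross terms, Luo, Rodomanov and Stich [12] obtain a communication bound that depends only on the cross constant, but they use proximal subproblems and partial gradients. Podlipnova et al. [13] show that, for gradient oracles, the bilinear rates do *not* extend to nonlinear cross terms. On the side of lower bounds, the order $\sqrt\sigma\ln(1/\varepsilon)$ is familiar from quadratic examples [14].

In this paper we show that best responses alone give the square-root rate on the whole class of Theorem 1.2, and we determine the best constant. Under hypotheses weaker than (1.1), $N=2\ell+2$ exact responses ($\ell\ge1$) multiply the gap by at most $\theta(\sigma)^{N-2}$, where

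$$\theta(s)=\frac{\sqrt{1+16s}-1}{\sqrt{1+16s}+1}=1-\frac{1+o(1)}{2\sqrt s}\qquad(s\to\infty).\tag{1.2}$$

Conversely, for any $\eta>0$ and all large $\sigma$, no span method and no deterministic black-box method (both are defined in Section 5) can guarantee in all dimensions a ratio below $1-(1+\eta)/(2\sqrt\sigma)$ per response. This remains true when many responses are computed in parallel and only rounds are counted.

The algorithm combines the averaging of [6] with the idea of responding to a prediction, which comes from optimistic methods [15, 9]. The lower bound follows the chain and resisting-oracle pattern of [16, 14]. A different nonlinear chain is used for gradient oracles in [13]. What is new here, to our knowledge, is an analysis of predicted best responses that allows nonlinear cross terms, and a family of problems that matches its constant.

Section 2 states the assumptions and the algorithm. Section 3 proves global linear convergence, and Section 4 gives the asymptotic rate of the adaptive variant. Section 5 proves the lower bound. In Sections 2 and 3 the two spaces carry arbitrary norms, both written $\|\cdot\|$.

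## 2. The Primal-Dual Predicted Response Algorithm.

The following hypothesis is in force from here on.

**Assumption 2.1** (standing assumption). *There are positive constants $\lambda_U,\lambda_V,M$ such that:*

(a) *for all $u,u'\in U$, $v\in V$ and $t\in[0,1]$,*

$$L(tu+(1-t)u',v)\le tL(u,v)+(1-t)L(u',v)-\tfrac12\lambda_Ut(1-t)\|u-u'\|^2,$$

*and $-L(u,\cdot)$ has the same property with $\lambda_V$;*

(b) *for all $u,u'\in U$ and $v,v'\in V$,*

$$|L(u,v)-L(u',v)-L(u,v')+L(u',v')|\le M\|u-u'\|\,\|v-v'\|.\tag{2.1}$$

We keep the notation $\sigma=M^2/(\lambda_U\lambda_V)$. Condition (1.1) implies Assumption 2.1; for (2.1), integrate the mixed derivative. Part (a) gives

$$L(u,v)\ge g(v)+\tfrac12\lambda_U\|u-G(v)\|^2,\qquad L(u,v)\le f(u)-\tfrac12\lambda_V\|v-F(u)\|^2.\tag{2.2}$$

The next statement is [1, Propositions 2.2 and 2.3] without differentiability.

**Proposition 2.2** (error bound and continuity). *For $(u,v)\in U\times V$,*

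$$\lambda_U\|u-\bar u\|^2+\lambda_V\|v-\bar v\|^2\le2\Delta(u,v).\tag{2.3}$$

*The maps $F$ and $G$ are Lipschitz continuous, with constants $M/\lambda_V$ and $M/\lambda_U$.*

*Proof.* We have $\Delta(u,v)\ge L(u,\bar v)-L(\bar u,v)$, $G(\bar v)=\bar u$ and $F(\bar u)=\bar v$. So (2.3) follows from (2.2). Next, add the first inequality of (2.2) at $(G(v'),v)$ and at $(G(v),v')$, and use (2.1). This gives

$$\lambda_U\|G(v)-G(v')\|^2\le M\|G(v)-G(v')\|\,\|v-v'\|.$$

The argument for $F$ is symmetric. □

The function $\theta$ in (1.2) is increasing, and $\theta=\theta(s)\in(0,1)$ satisfies

$$\sqrt s\,(1-\theta)=\tfrac12\sqrt\theta\qquad(s>0).\tag{2.4}$$

The algorithm, called PDPR below, keeps a moving average of each player's responses. The players take turns. Each responds to the position that the opponent's average would reach if the opponent did not change its latest response.

**Primal-Dual Predicted Response Algorithm.**

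**Step 0** (initialization). *Choose $(u^0,v^0)\in U\times V$, an integer $\ell\ge1$, and one of the rules in Step 3. For rule (i) put $s_0=\sigma$. For rule (ii) choose any $s_0>0$ and $\delta\in(0,1)$. Put $\nu=0$.*

**Step 1** (optimality test). *Stop if $\Delta(u^\nu,v^\nu)=0$.*

**Step 2** (predicted responses). *Put $\theta=\theta(s_\nu)$, $\alpha=1-\theta$, $(u_0,v_0)=(u^\nu,v^\nu)$, and*

$$y_0=v_0,\qquad p_0=G(y_0),\qquad x_0=\theta u_0+\alpha p_0,\qquad q_0=F(x_0).$$

*For $k=1,\dots,\ell$ compute*

$$\begin{aligned}
y_k&=\theta^2v_{k-1}+(1-\theta^2)q_{k-1},&p_k&=G(y_k),\\
u_k&=\theta^2u_{k-1}+(1-\theta^2)p_k,\\
x_k&=\begin{cases}\theta u_k+\alpha p_k&\text{if }k<\ell,\\u_k&\text{if }k=\ell,\end{cases}&q_k&=F(x_k),\\
v_k&=\theta^2v_{k-1}+\theta\alpha q_{k-1}+\alpha q_k.
\end{aligned}$$

**Step 3** (update).

(i) *Fixed parameter: put $(u^{\nu+1},v^{\nu+1})=(u_\ell,v_\ell)$ and $s_{\nu+1}=s_\nu$.*

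(ii) *Adaptive parameter: if*

$$\Delta(u_\ell,v_\ell)\le\theta^{2\ell}\Delta(u^\nu,v^\nu),\tag{2.5}$$

*put $(u^{\nu+1},v^{\nu+1})=(u_\ell,v_\ell)$ and $s_{\nu+1}=\frac{\nu+1}{\nu+2}s_\nu$. Otherwise put $(u^{\nu+1},v^{\nu+1})=(u^\nu,v^\nu)$ and $s_{\nu+1}=s_\nu/\delta$.*

*Increase $\nu$ by one and go to Step 1.*

All combinations in Step 2 are convex, so every point is feasible. Step 2 uses $2\ell+2$ responses. Apart from one initial evaluation of $f(u^0)$, the tests add nothing to this cost per iteration. Indeed $q_\ell=F(u_\ell)$, and either $G(v_\ell)$ or the old $p_0$ serves as the next $p_0$. The norms never enter the computation.

## 3. Global Linear Convergence of the PDPR Algorithm.

The analysis follows the quantity

$$E(u,v;p,q)=L(u,q)-L(p,v),\qquad u,p\in U,\quad v,q\in V,$$

which equals the gap when $p=G(v)$ and $q=F(u)$. Two lemmas precede the convergence theorems.

**Lemma 3.1.** *Let $u,x,p,p'\in U$, $v,y,q,q'\in V$, $\theta\in[0,1]$ and $\alpha=1-\theta$. Then*

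$$E(\theta u+\alpha p,\ \theta v+\alpha q;\ p,q)\le\theta E(u,v;p,q).\tag{3.1}$$

*If $p=G(y)$, then*

$$L(p,v)-L(p',v)\le-\tfrac12\lambda_U\|p'-p\|^2+M\|p'-p\|\,\|v-y\|.\tag{3.2}$$

*If $q=F(x)$, then*

$$L(u,q')-L(u,q)\le-\tfrac12\lambda_V\|q'-q\|^2+M\|q'-q\|\,\|u-x\|.\tag{3.3}$$

*Proof.* By convexity and concavity, the left side of (3.1) is at most

$$\theta L(u,q)+\alpha L(p,q)-\theta L(p,v)-\alpha L(p,q),$$

which is the right side. By (2.1), the left side of (3.2) is at most $L(p,y)-L(p',y)+M\|p'-p\|\,\|v-y\|$, and (2.2) applies to the first difference. Inequality (3.3) is symmetric. □

The cancellation of $L(p,q)$ in this proof is what takes the place of bilinearity.

**Lemma 3.2.** *If $s_\nu\ge\sigma$, then Step 2 gives $\Delta(u_\ell,v_\ell)\le\theta^{2\ell}\Delta(u_0,v_0)$.*

*Proof.* For $1\le k\le\ell$ put

$$a_k=\sqrt{\lambda_U}\,\|p_k-p_{k-1}\|,\qquad b_k=\sqrt{\lambda_V}\,\|q_k-q_{k-1}\|,$$

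and put $b_0=0$. Define

$$\Psi_k=E(u_k,v_k;p_k,q_k)+\tfrac\theta4b_k^2.$$

Then $\Psi_0=L(u_0,q_0)-g(v_0)\le\Delta(u_0,v_0)$.

Introduce the intermediate points $u_k'=\theta u_{k-1}+\alpha p_k$ and $v_k'=\theta v_{k-1}+\alpha q_{k-1}$. The formulas of Step 2 give

$$u_k=\theta u_k'+\alpha p_k,\qquad v_k=\theta v_k'+\alpha q_k.$$

They also give the prediction errors

$$u_k'-x_{k-1}=\alpha(p_k-p_{k-1}),\qquad v_k-y_k=\alpha(q_k-q_{k-1}),\qquad v_0-y_0=0.\tag{3.4}$$

By (2.4) and $s_\nu\ge\sigma$, for all $a,b\ge0$,

$$\sqrt\sigma\,\alpha\,ab\le\tfrac12\sqrt\theta\,ab\le\tfrac14a^2+\tfrac\theta4b^2.\tag{3.5}$$

First replace $p_{k-1}=G(y_{k-1})$ by $p_k$. From (3.2), (3.4) and (3.5),

$$\begin{aligned}
E(u_{k-1},v_{k-1};p_k,q_{k-1})&\le E(u_{k-1},v_{k-1};p_{k-1},q_{k-1})-\tfrac12a_k^2+\sqrt\sigma\,\alpha\,a_kb_{k-1}\\
&\le\Psi_{k-1}-\tfrac14a_k^2.
\end{aligned}$$

Hence (3.1) gives

$$E(u_k',v_k';p_k,q_{k-1})\le\theta\Psi_{k-1}-\tfrac\theta4a_k^2.$$

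Next replace $q_{k-1}=F(x_{k-1})$ by $q_k$. From (3.3), (3.4) and (3.5),

$$E(u_k',v_k';p_k,q_k)\le\theta\Psi_{k-1}-\tfrac\theta4a_k^2-\tfrac12b_k^2+\sqrt\sigma\,\alpha\,b_ka_k\le\theta\Psi_{k-1}-\tfrac14b_k^2.$$

A second use of (3.1) yields $\Psi_k\le\theta^2\Psi_{k-1}$. Therefore $\Psi_\ell\le\theta^{2\ell}\Delta(u_0,v_0)$.

It remains to compare $\Psi_\ell$ with the final gap. Since $x_\ell=u_\ell$, we have $f(u_\ell)=L(u_\ell,q_\ell)$. Apply (3.2) with $p=p_\ell$ and $p'=G(v_\ell)$, and write $a=\sqrt{\lambda_U}\|p'-p_\ell\|$. Then

$$L(p_\ell,v_\ell)-g(v_\ell)\le-\tfrac12a^2+\sqrt\sigma\,\alpha\,ab_\ell\le\tfrac\theta4b_\ell^2.$$

Thus $\Delta(u_\ell,v_\ell)\le\Psi_\ell$. □

Write $\Delta_\nu=\Delta(u^\nu,v^\nu)$.

**Theorem 3.3** (convergence of PDPR with rule (i)). *Let Assumption 2.1 hold.*

(a) *At every iteration,*

$$\Delta_{\nu+1}\le\theta(\sigma)^{2\ell}\Delta_\nu.\tag{3.6}$$

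*Moreover,*

$$\lambda_U\|u^\nu-\bar u\|^2+\lambda_V\|v^\nu-\bar v\|^2\le2\,\theta(\sigma)^{2\ell\nu}\Delta_0.$$

(b) *For $\varepsilon\in(0,1)$ and a suitable $\ell$, one execution of Step 2 produces a pair with gap at most $\varepsilon\Delta_0$, using at most*

$$\tfrac12\sqrt{1+16\sigma}\;\ln(1/\varepsilon)+4\tag{3.7}$$

*best responses.*

*Proof.* Part (a) follows from Lemma 3.2 and (2.3). For (b), let $\ell$ be the least integer with $\theta(\sigma)^{2\ell}\le\varepsilon$. Then

$$2\ell+2\le\frac{\ln(1/\varepsilon)}{\ln(1/\theta(\sigma))}+4.$$

Now use $\ln\frac{t+1}{t-1}\ge\frac2t$ with $t=\sqrt{1+16\sigma}$. □

With $\ell=1$, an iteration solves four subproblems, as does an iteration of PDSD with the fixed step. Its ratio $\theta(\sigma)^2$ is smaller than that of Theorem 1.2 for every $\sigma\ge\frac12$. Indeed, by (2.4) the comparison reduces to $2\theta+\theta^3>1$, and here $\theta\ge\frac12$. For $\sigma=10^4$, Theorem 1.2 allows about $80{,}000$ subproblems for each factor $e$ in the gap, while (3.7) allows about $200$.

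When $\sigma$ is unknown, only logarithmically many iterations are wasted.

**Theorem 3.4** (convergence of PDPR with rule (ii)). *Let Assumption 2.1 hold, and put $s^*=\max\{s_0,\sigma/\delta\}$. The number $r_\nu$ of failures of (2.5) in the first $\nu$ iterations, and the gap, satisfy*

$$r_\nu\le\frac{\ln\big((\nu+1)s^*/s_0\big)}{\ln(1/\delta)},\qquad\Delta_\nu\le\theta(s^*)^{2\ell(\nu-r_\nu)}\Delta_0.\tag{3.8}$$

*Proof.* By Lemma 3.2, a failure can occur only when $s_\nu<\sigma$. Hence $s_\nu\le s^*$ for all $\nu$. The product of the factors $\frac{j+1}{j+2}$ over any subset of $\{0,\dots,\nu-1\}$ is at least $1/(\nu+1)$. Therefore

$$s^*\ge s_\nu\ge s_0\delta^{-r_\nu}/(\nu+1),$$

which is the first estimate. Each success multiplies the gap by at most $\theta(s^*)^{2\ell}$, and a failure leaves it unchanged. □

## 4. Asymptotic Rates of Convergence.

Suppose in this section that $L$ is $C^2$ in a neighborhood of $(\bar u,\bar v)$. Suppose also that $P=\nabla^2_{uu}L(\bar u,\bar v)$ and $Q=-\nabla^2_{vv}L(\bar u,\bar v)$ are positive definite. Put $R=\nabla^2_{vu}L(\bar u,\bar v)$ and

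$$\hat\sigma=\|Q^{-1/2}RP^{-1/2}\|_2^2.$$

This number does not exceed the local constant $\|R\|_2^2/(\lambda_{\min}(P)\lambda_{\min}(Q))$ used in [1, Section 4]. The adaptive rule attains a root rate governed by $\hat\sigma$.

**Theorem 4.1** (asymptotic rate of PDPR with rule (ii)). *Under Assumption 2.1 and the hypotheses above, if the algorithm does not stop, then*

$$\limsup_{\nu\to\infty}s_\nu\le\hat\sigma/\delta,\qquad\limsup_{\nu\to\infty}\Delta_\nu^{1/\nu}\le\theta(\hat\sigma/\delta)^{2\ell}.$$

*Proof.* Fix $s>\hat\sigma$, and use the norms $\|P^{1/2}u\|_2$ and $\|Q^{1/2}v\|_2$. Let $U'$ and $V'$ be the intersections of $U$ and $V$ with small closed balls about $\bar u$ and $\bar v$. By continuity of the Hessian, the problem on $U'\times V'$ satisfies Assumption 2.1 in these norms with $M^2/(\lambda_U\lambda_V)\le s$.

By (3.8) and (2.3), $(u^\nu,v^\nu)\to(\bar u,\bar v)$. The points of Step 2, together with $F(u^\nu)$ and $G(v_\ell)$, arise from $(u^\nu,v^\nu)$ by a fixed number of convex combinations and applications of $F$ and $G$. By Proposition 2.2, they all lie in $U'$ or $V'$ once $\nu$ is large. Step 2 and both gaps in (2.5) are then the same for the restricted problem as for the original one. So Lemma 3.2 shows that (2.5) holds whenever $\nu$ is large and $s_\nu\ge s$.

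Since $\prod_\nu\frac{\nu+1}{\nu+2}=0$, the parameter eventually falls below $s$, and afterwards it never exceeds $s/\delta$. Letting $s\downarrow\hat\sigma$ proves the first claim. The second follows because $r_\nu=O(\ln\nu)$. □

## 5. Minimax Problems on Which the Rate Is Sharp.

Let $\mathcal C(\sigma)$ be the class of problems, in all dimensions, that satisfy the Euclidean $C^2$ hypotheses of Theorem 1.2 with $M^2/(\lambda_U\lambda_V)\le\sigma$. A method starts from a given feasible pair and works in rounds. In each round it submits points and receives their responses. After $N$ rounds it returns a feasible pair. We consider two kinds of methods.

A *span method* submits and returns only feasible points in the linear span of the starting point and the earlier responses belonging to the same space. It may submit any number of points per round, and it may choose the coefficients with full knowledge of the problem. PDPR and all variants of PDSD are span methods.

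A *black-box method* is deterministic and initially knows only $\sigma$, the dimensions and the starting pair. In each round it submits up to $b$ arbitrary pairs $(u,v)$, where $b$ does not depend on the dimensions. It learns whether $u\in U$ and whether $v\in V$. It also receives those of $F(u),f(u),G(v),g(v),L(u,v)$ whose arguments are feasible.

**Theorem 5.1** (sharpness of the rate). *For every $\eta>0$ there are $\sigma_0$ and $c>0$ such that the following holds for all $\sigma\ge\sigma_0$ and $N\ge1$.*

(a) *There are a problem in $\mathcal C(\sigma)$, with polytopes $U,V$ of dimension $O(N)$, and a starting pair with $\Delta_0>0$, such that the output of every span method after $N$ rounds satisfies*

$$\Delta(u,v)\ge c\Big(1-\frac{1+\eta}{2\sqrt\sigma}\Big)^N\Delta_0.\tag{5.1}$$

(b) *For every black-box method there are a problem in $\mathcal C(\sigma)$ and a starting pair with $\Delta_0>0$ for which (5.1) holds.*

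The proof needs a construction and four lemmas. Informally, each player chooses a level, and the player with the higher level wins a prize that decays geometrically with that level. A nonlinear correction reduces the cross derivative of this game. The correction would also reward jumping many levels ahead, and we add "marked" strategies to prevent such jumps.

Fix $\tau\in(0,\frac12)$. For $r\in(0,1)$ define a positive sequence on the odd integers by

$$d_{2l+1}=d_{-2l-1}=(l+\tau)r^l,\qquad l\ge0.$$

For a sequence $c$ on the odd integers, write $(\mathcal Dc)_m=2c_m-c_{m+2}-c_{m-2}$. Put

$$c^\pm_m=\operatorname{sgn}(m)(1+d_m)\pm d_m,\qquad a^\pm=\mathcal Dc^\pm.$$

The sequences $a^\pm$ decay exponentially.

**Lemma 5.2.** *If $r$ is close enough to 1, the matrices $(a^\pm_{i-j})$, indexed by odd $i$ and even $j$, have $\ell^2$ operator norm at most $2+6\tau$.*

*Proof.* Since $c^-_m=-c^+_{-m}$, it suffices to treat $a^+$. The sequence $c_m^++1$ vanishes for $m<0$ and equals $2(1+d_m)$ for $m>0$. Hence the Fourier series $\sum_la^+_{2l+1}z^l$ has modulus $2|S(z)|$ on $|z|=1$, where

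$$S(z)=1-z+rz\phi^2+\tau(1-z)\phi,\qquad\phi=\frac{1-z}{1-rz}.$$

From $|1-rz|^2=(1-r)^2+r|1-z|^2$ we get $|\phi|\le2/(1+r)$, and so $r|\phi|^2\le1$. On the arc $|1-z|\le\tau$ it follows that $|S|\le1+\tau+2\tau^2\le1+2\tau$.

On the remaining arc, $\phi\to1$ uniformly as $r\to1$. There $S$ tends uniformly to $1+\tau(1-z)$, whose modulus is at most $1+2\tau$. Thus $|S|\le1+3\tau$ on the whole circle when $r$ is near 1. □

Fix such an $r$. Choose $C_0\ge1$ with $C_0^{-1}\le d_{m+2}/d_m\le C_0$ for all odd $m$, and put

$$\zeta=r^{1/8},\qquad C_1=2(1+\max_md_m),\qquad C_2=\sum_{m>0}d_m\zeta^{-2m}<\infty.$$

Define $K$ and $W$ by

$$K(1-\zeta^2)=\frac{C_1}{1-\zeta^2}+2C_2+1,\qquad W=\frac{2K}\tau.\tag{5.2}$$

All these constants depend only on $\tau$. Now let $h>0$ be small, and put

$$\gamma=1-h,\qquad\rho=\sqrt\gamma,\qquad\beta=1-h^{3/4},\qquad\lambda=4(1-\tau)h.$$

Below, "small $h$" and $o(1)$ refer to $h\to0$ with $\tau$ fixed. They are uniform in $N$ and in the feasible point. In particular, we assume $\gamma\ge\zeta$.

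Fix a smooth nondecreasing function $\chi$ that equals 0 on $(-\infty,\frac13]$ and 1 on $[\frac23,\infty)$. Define $\omega$ by $\omega(0)=0$ and

$$\omega'(t)=\chi(\ln t/\ln h)\quad(t>0),\qquad\omega'(t)=1\quad(t\le0).$$

Then $\omega$ is smooth and concave, and

$$0\le\omega(t)\le t\ \ (t\ge0),\qquad\omega(t)=t\ \ (t\le h^{2/3}),\qquad\omega'(t)=0\ \ (t\ge h^{1/3}).\tag{5.3}$$

The *levels* are $k=0,\dots,N+3$. Level $k$ carries two variables $(w_k,z_k)$, which are taken to be zero for all other integers $k$. The vector $u$ consists of the even levels, and $v$ of the odd levels. Each of $U$ and $V$ is defined by

$$0\le z_k\le w_k,\qquad\sum_kw_k=1,$$

with $k$ running over that player's levels. Thus each set is a simplex with two vertices per level: the *plain* vertex $(w_k,z_k)=(1,0)$ and the *marked* vertex $(1,1)$.

Give each player's space the Euclidean norm

$$\|\cdot\|^2=\sum_k\xi_k^2+W^2\sum_k\gamma^kz_k^2,\qquad\xi_k=\sum_{l\ge0}\beta^l\rho^{k-2l}w_{k-2l},\tag{5.4}$$

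where $k$ runs over all integers of that player's parity. A linear change of variables turns (5.4) into the standard norm. Note that

$$\rho^kw_k=\xi_k-\beta\xi_{k-2},\qquad\sum_k\xi_k^2=\frac1{1-\beta^2}\sum_{k,l}\rho^{k+l}\beta^{|k-l|/2}w_kw_l.\tag{5.5}$$

With $j$ running over the parity opposite to $k$, define

$$D_k=\sum_jd_{k-j}w_j,\qquad\Pi_k=w_k\Big[\sum_{j<k}(1+d_{k-j})w_j-\omega(D_k)\Big]+Kz_kw_{k-1}.$$

The Lagrangian is the smooth function

$$L(u,v)=\frac\lambda2\|u\|^2-\frac\lambda2\|v\|^2+\sum_{k\text{ odd}}\gamma^k\Pi_k-\sum_{k\text{ even}}\gamma^k\Pi_k.\tag{5.6}$$

At a feasible point, put $t_k=\omega'(D_k)\in[0,1]$ for every integer $k$. We have $D_k>0$ and $C_0^{-1}\le D_{k+2}/D_k\le C_0$. Therefore

$$|t_{k+2}-t_k|\le\kappa:=\frac{\max|\chi'|\,\ln C_0}{\ln(1/h)}=o(1).\tag{5.7}$$

**Lemma 5.3** (the constants of the problem). *For small $h$, the function (5.6) satisfies (1.1) in the norms (5.4), with $\lambda_U=\lambda_V=\lambda$ and $M=2+9\tau$.*

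*Proof.* Since $w_k\ge0$ and $\omega$ is concave, each $\Pi_k$ is convex in the variables of the opposite parity. It is linear in the variables of its own parity. This gives the two moduli.

The terms $Kz_kw_{k-1}$ contribute two bilinear forms to the cross derivative, one for each parity of $k$. By (5.4) and (5.5), each has norm at most $2K/W=\tau$.

For odd $i$, even $j$ and $m=i-j$, the remaining cross derivatives are $\partial^2L/\partial w_i\partial w_j=\rho^{i+j}H_{ij}$, where

$$H_{ij}=\operatorname{sgn}(m)\rho^{|m|}+d_m\big[\operatorname{sgn}(m)\rho^{|m|}+\rho^{-m}t_j-\rho^mt_i\big].\tag{5.8}$$

Use this formula to define $H$ for all odd $i$ and even $j$. For such a matrix $X$ put

$$[X]=\sum_m\sup_{i-j=m}|X_{ij}|.$$

This quantity bounds the operator norm, and $[H]<\infty$. Write $X\approx Y$ if $[X-Y]=o(1)$. By (5.5), the matrix of our bilinear form in the coordinates $\xi$ is

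$$\hat H_{ij}=H_{ij}-\beta H_{i+2,j}-\beta H_{i,j+2}+\beta^2H_{i+2,j+2}.\tag{5.9}$$

We apply the transformation (5.9) to the two terms of (5.8) separately.

For $|m|\ge3$, the first term is multiplied by

$$1+\beta^2-\beta(\gamma+\gamma^{-1})=h^{3/2}-\beta h^2/\gamma.$$

Since $\sum_m\rho^{|m|}=O(1/h)$, these entries contribute $O(h^{1/2})$ to $[\,\cdot\,]$. For $m=\pm1$, the transformed entries tend to $\pm2$. So the first term becomes $\approx(\mathcal D\operatorname{sgn})_m$.

By (5.7), $|t_j-t_{i-1}|\le\kappa(|m|+1)$. Together with the exponential decay of $d_m$, this shows that the second term of (5.8) is

$$\approx d_m\operatorname{sgn}(m)+(t_{i-1}-t_i)\,d_m.$$

The transformation (5.9) increases $[\,\cdot\,]$ by a factor of at most 4. When it is applied to this last matrix, we may replace $\beta$ by 1, and $t_{i+1}-t_{i+2}$ by $t_{i-1}-t_i$, at a cost $o(1)$. Adding the two terms gives

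$$\hat H_{ij}\approx\pi_ia^+_m+(1-\pi_i)a^-_m,\qquad\pi_i=\tfrac12(1+t_{i-1}-t_i)\in[0,1].$$

Put $\pi_j=\pi_{j+1}$ for even $j$. Then $|\pi_i-\pi_j|\le\kappa(|m|+1)$. A geometric mean lies between its two arguments, so

$$\hat H_{ij}\approx\sqrt{\pi_i}\,a^+_m\sqrt{\pi_j}+\sqrt{1-\pi_i}\,a^-_m\sqrt{1-\pi_j}.$$

By Lemma 5.2, the bilinear form of the right side at $\xi,\xi'\in\ell^2$ is at most

$$(2+6\tau)\Big(\|\sqrt\pi\,\xi\|_2\|\sqrt\pi\,\xi'\|_2+\|\sqrt{1-\pi}\,\xi\|_2\|\sqrt{1-\pi}\,\xi'\|_2\Big)\le(2+6\tau)\|\xi\|_2\|\xi'\|_2.$$

Altogether, the cross derivative has norm at most $2+8\tau+o(1)$. □

**Lemma 5.4** (a response gains at most one level). *For small $h$, if a feasible point of either player vanishes above level $k$, then the best response to it vanishes above level $k+1$.*

*Proof.* Decreasing $k$ by one if necessary, we may suppose that $k$ has the parity of the given point. We may also suppose that the responder has levels above $k+1$. The index $j$ will run over the levels of the given point, and $i$ over those of the responder. The responder maximizes a strongly concave function $J$, which is $L$ or $-L$.

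Consider the maximizer of $J$ on the face spanned by the vertices of levels at most $k+1$. All derivatives below are taken at this point. Call the inner product of $\nabla J$ with a vertex the *slope* of that vertex, and let $\Lambda$ be the largest slope on the face. By optimality, $\Lambda$ is also the inner product of $\nabla J$ with the maximizer. It therefore suffices to show that no vertex of level $i\ge k+3$ has slope greater than $\Lambda$.

Differentiating (5.6), and using $\sum_jw_j=1$, gives

$$\frac{\partial J}{\partial w_i}=B_i+\gamma^iA_i,\qquad\frac{\partial J}{\partial z_i}=\gamma^i(Kw_{i-1}-\lambda W^2z_i).\tag{5.10}$$

Here

$$B_i=\gamma^i-\lambda\Gamma_i,\qquad\Gamma_i=\frac1{1-\beta^2}\sum_{i'}\rho^{i+i'}\beta^{|i-i'|/2}w_{i'},$$

where $i'$ runs over the responder's levels, and

$$A_i=D_i-\omega(D_i)+\sum_j\gamma^{j-i}t_jd_{i-j}w_j-\sum_{j>i}(1+\gamma^{j-i})(1+d_{i-j})w_j-K\gamma z_{i+1}.\tag{5.11}$$

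Since $\beta\le\gamma$, we have $\Gamma_i\le\gamma^i/(1-\beta^2)$. Comparing coefficients also gives $\Gamma_{i+2}\ge\gamma\beta\Gamma_i$. Hence

$$\lambda(\Gamma_i-\Gamma_{i+2})\le\lambda\frac{1-\gamma\beta}{1-\beta^2}\gamma^i=(2-2\tau+o(1))h\gamma^i.$$

As $\gamma^i-\gamma^{i+2}=(2-h)h\gamma^i$, for small $h$ we obtain

$$B_i-B_{i+2}\ge\tau h\gamma^i\quad\text{for all }i.\tag{5.12}$$

Now fix $i\ge k+3$. By (5.10), both vertices of level $i$ have slope $B_i+\gamma^iA_i$. The last two terms of (5.11) vanish at all levels above $k$, so $A_{k+1}\ge0$. The plain vertex of level $k+1$ and (5.12) then give

$$\Lambda\ge B_{k+1}\ge B_i+\tau h\gamma^i.$$

So the proof is finished whenever

$$A_i\le\tau h.\tag{5.13}$$

Let $j_*\le k$ maximize $\zeta^{k-j}w_j$. Let $\mu>0$ be the maximum, and put $i_*=j_*+1$. For $j\le k$ and $m=i-j$ we have $w_j\le\mu\zeta^{-m}$ and $\gamma^{-m}\le\zeta^{-m}$. Therefore

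$$D_i\le C_2\mu,\qquad A_i\le2C_2\mu.\tag{5.14}$$

We distinguish three cases.

*Case 1: $2C_2\mu\le\tau h$.* Then (5.13) follows from (5.14).

*Case 2: $w_{j_*}\ge\lambda W^2z_{i_*}$.* The choice of $j_*$ gives $w_j\le\zeta^{j-j_*}w_{j_*}$ for $j\ge j_*$. Since $z_{i_*+1}\le w_{i_*+1}$, formula (5.11) yields

$$A_{i_*}\ge-\Big(\frac{C_1}{1-\zeta^2}+K\zeta^2\Big)w_{j_*}.$$

By (5.2) and (5.10), the marked vertex of level $i_*\le k+1$ has slope at least

$$B_{i_*}+\gamma^{i_*}\big[(2C_2+1)w_{j_*}-\lambda W^2z_{i_*}\big]\ge B_i+2C_2\mu\gamma^i.$$

Here we used (5.12) and $w_{j_*}\ge\mu$. By (5.14), this gives $\Lambda\ge B_i+\gamma^iA_i$.

*Case 3: neither of the above.* Since $z_{i_*}\le w_{i_*}$ and $\lambda\le4h$,

$$\frac{\tau h}{2C_2}<\mu<4hW^2\zeta^{k-j_*}w_{i_*}.\tag{5.15}$$

In particular $\mu<4hW^2$. For small $h$, (5.14) gives $D_i\le h^{2/3}$, and so $D_i-\omega(D_i)=0$.

Inequality (5.15) also shows that both $w_{i_*}$ and $\zeta^{k-j_*}$ exceed $\tau/(8C_2W^2)$. Thus $k-j_*$ is bounded in terms of $\tau$ alone, and

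$$D_k\ge d_{k-i_*}w_{i_*}\ge c_1$$

for a constant $c_1>0$ depending only on $\tau$. Choose $m_0$, also depending only on $\tau$, such that

$$4W^2\sum_{m>m_0}d_m\zeta^{-2m}\le\tau.$$

For $k-m_0\le j\le k$ and small $h$, we have $D_j\ge c_1C_0^{-m_0}\ge h^{1/3}$. Hence $t_j=0$ for these $j$, by (5.3). Only terms with $i-j>m_0$ remain in (5.11), and therefore

$$A_i\le\mu\sum_{m>m_0}d_m\zeta^{-2m}\le\tau h.$$

This is (5.13). □

Take $u^0$ and $v^0$ to be the plain vertices of levels 0 and 1.

**Lemma 5.5** (size of the gap). *For small $h$, we have $\Delta(u^0,v^0)\le1+4(C_1+K)$. Every feasible pair that vanishes above level $N+1$ has $\Delta(u,v)\ge\gamma^{N+3}$.*

*Proof.* By (5.5), the plain vertex of level $i$ has squared norm $\gamma^i/(1-\beta^2)$. Also $\lambda/(1-\beta^2)\le1$ for small $h$.

At any feasible pair, $\sum_k|\Pi_k|\le2(C_1+K)$. Hence each of $f(u^0)$ and $-g(v^0)$ is at most $\frac12+2(C_1+K)$. This proves the first claim.

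For the second claim, let either player answer with its plain vertex of level $i\in\{N+2,N+3\}$. Then $\Pi_i=1+D_i-\omega(D_i)\ge1$, while $\Pi_j=-w_j\omega(D_j)\le0$ at the opponent's levels. That player's payoff is thus at least $\gamma^i-\frac12\gamma^i$. So both $f(u)$ and $-g(v)$ are at least $\frac12\gamma^{N+3}$. □

*Proof of Theorem 5.1.* Choose $\tau$ so that

$$\frac{2+9\tau}{4(1-\tau)}\le\frac{1+\eta}2,$$

and put $h=(1+\eta)/(2\sqrt\sigma)$. For large $\sigma$ the lemmas apply and $\gamma\ge\frac12$. By Lemma 5.3 we have $M/\lambda\le\sqrt\sigma$, so the problem belongs to $\mathcal C(\sigma)$.

(a) By Lemma 5.4 and induction, all responses received by a span method in its first $t$ rounds vanish above level $t+1$. Its output therefore vanishes above level $N+1$. Lemma 5.5 gives $\Delta_0>0$ and (5.1), with $1/c=8(1+4C_1+4K)$.

(b) Let $X$ and $Y$ be the two Euclidean spaces of the construction. Let $X_t$ and $Y_t$ be their subspaces of vectors that vanish above level $t$. Take $n\ge\dim X+\dim Y+b(N+1)$. For linear isometries $T:X\to\mathbb R^n$ and $T':Y\to\mathbb R^n$, consider the problem on $TU\times T'V$ with Lagrangian

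$$L(T^*u,T'^*v)+\tfrac\lambda2\|u-TT^*u\|^2-\tfrac\lambda2\|v-T'T'^*v\|^2.$$

It belongs to $\mathcal C(\sigma)$, and its responses and values are those of the original problem carried over by $T$ and $T'$.

We choose $T$ while the method runs, and $T'$ in the same way. First define $T$ on $X_1$, which fixes the starting point. After the submissions of round $t$, extend $T$ from $X_t$ to $X_{t+1}$. Do this so that the orthogonal complement of $X_t$ in $X_{t+1}$ is mapped to vectors orthogonal to $TX_t$ and to all points submitted so far. Treat the output as round $N+1$, and at that time extend $T$ to all of $X$ by the same rule. The choice of $n$ leaves room for these extensions.

A point submitted in round $t$ is orthogonal to $T(X_t^\perp)$. Hence it is feasible exactly when it lies in $T(U\cap X_t)$. In that case Lemma 5.4 places its response in $T'Y_{t+1}$, which has already been defined. The same holds for the other player. All answers can therefore be given when they are requested, and they agree with the final problem. The output lies in $TX_{N+1}\times T'Y_{N+1}$, so Lemma 5.5 gives (5.1). □

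Let $\mathcal N(\sigma,\varepsilon)$ be the least number of best responses with which, in every dimension, some black-box method guarantees $\Delta\le\varepsilon\Delta_0$ on $\mathcal C(\sigma)$.

**Corollary 5.6** (best-response complexity). *As $\sigma\to\infty$ and $\varepsilon\to0$, at arbitrary relative speeds,*

$$\mathcal N(\sigma,\varepsilon)=(2+o(1))\sqrt\sigma\,\ln(1/\varepsilon).$$

*The same formula holds for span methods. It also holds, for both kinds of methods, when rounds are counted in place of responses.*

*Proof.* The upper bound is (3.7), because a single execution of Step 2 is a method of both kinds. For each $\eta>0$, Theorem 5.1 shows that the number of rounds is at least

$$\frac{\ln(c/\varepsilon)}{-\ln\big(1-(1+\eta)/(2\sqrt\sigma)\big)},$$

where $c$ does not depend on $\sigma$. Pass to the limit and then let $\eta\downarrow0$. □

Corollary 5.6 concerns the whole class $\mathcal C(\sigma)$ in unrestricted dimension. It does not determine the best ratio for a fixed $\sigma$. Since the cross terms of (5.6) are nonlinear, it also makes no claim about the best constant for bilinear problems.
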